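# Every Non-Computable Oracle Can Hide Its Forecasts from the Smallest Probability Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persiau, De Bock and De Cooman showed that if a binary sequence is Martin-Löf random for a computable precise forecasting system, then the smallest probability interval it is almost Martin-Löf random for is the limiting range of the forecasts. We show that 'computable' cannot be weakened to 'computable from $A$' for any non-computable oracle $A$. Every such $A$ computes a precise forecasting system whose forecasts have limiting range $[0,1]$ along a sequence that is Martin-Löf random for it, even relative to $A$, and that is nevertheless almost Martin-Löf random for $1/2$. The word 'almost' can be dropped exactly when $A$ is not K-trivial. It also turns out that only computable oracles are low for Martin-Löf randomness with respect to an interval of positive length other than $[0,1]$.

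Forecasts that depend only on time behave differently. Consider all such $A$-computable precise systems and all sequences that are Martin-Löf random for them relative to $A$. The Martin-Löf interval always recovers the limiting range exactly when $A$ computes no diagonally non-computable function. The intervals for six randomness notions always coincide exactly when, in addition, $A$ is not high.

**Keywords:** probability intervals · Martin-Löf randomness · almost randomness · Church randomness · lowness · K-triviality

## 1 Introduction

Algorithmic randomness asks when a single infinite binary sequence, say $\omega=1101000110\dots$, agrees with an uncertainty model. The model can be a probability, a probability interval as in the work of De Cooman and De Bock [3], or a precise forecasting system, which announces a new probability after every outcome.

Persiau, De Bock and De Cooman [13] connected the last two kinds of model. For each of six randomness notions, they intersect all intervals that a sequence is random for. For four of these notions, they prove that if the sequence is random for a computable precise forecasting system, then this smallest interval runs from the limit inferior to the limit superior of the forecasts. If the forecasts depend only on time, the same holds for all six.

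These authors point out that computability matters here, and their later work [14] confirms that it cannot simply be omitted: every interval of positive length has the same Martin-Löf random sequences as some non-computable precise forecasting system. That result denies the tests access to the forecasting system, and it leaves open whether a mild amount of non-computability is harmless. There is good reason to expect that it is. The K-trivial oracles, some of which are non-computable, are of no help in detecting that a sequence is not Martin-Löf random for a fair coin [11].

We address three questions:

1. Which oracles can produce forecasts whose range the smallest interval fails to reveal?
2. Does the answer depend on the difference between randomness and almost randomness, which [13] singles out for further study?
3. What happens for forecasts that depend only on time?

The answer to the first question is that *every* non-computable oracle can, and that the failure can be total: the forecasts range over $[0,1]$ while all six intervals equal $\{1/2\}$. The answer to the second is yes, and the oracles for which the difference matters are exactly the non-computable K-trivial ones. For the third, we find that the results of [13] do extend beyond computability, and we determine how far for five of the six notions.

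Sections 2 and 3 recall the setting and add an oracle to it. Sections 4, 5 and 6 treat the three questions in turn, each with a comparison to earlier work. Appendix A lists the results from computability theory that we use, and Appendix B contains all proofs.

## 2 Forecasting systems, randomness and smallest intervals

We use the notation of [13]. Let $\mathbb N=\{1,2,\dots\}$. A *path* is an element $\omega$ of $\Omega=\{0,1\}^{\mathbb N}$. Its outcome at position $n$ is $\omega_n$, and its first $n$ outcomes form $\omega_{1:n}$. Finite binary strings are called *situations*. They make up the set $\mathbb S$, and $\square$ is the empty one.

An *interval forecast* is a non-empty closed interval $I\subseteq[0,1]$. A *forecasting system* $\varphi$ assigns an interval forecast $[\underline\varphi(s),\overline\varphi(s)]$ to each situation $s$, and we identify a constant system with its value. The system is *temporal* if $\varphi(s)$ depends only on the length $|s|$. It is *precise* if $\underline\varphi=\overline\varphi$. In that case we treat $\varphi(s)$ as a number, and $P_\varphi$ denotes the measure on $\Omega$ under which a one follows $s$ with probability $\varphi(s)$.

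A *supermartingale* for $\varphi$ is a map $T\colon\mathbb S\to\mathbb R$ such that
$$xT(s1)+(1-x)T(s0)\le T(s)\quad\text{for all }s\in\mathbb S\text{ and }x\in\varphi(s).$$
It is a *test* supermartingale if $T\ge0$ and $T(\square)=1$. The six notions of randomness of $\omega$ for $\varphi$ are defined as follows [3,13].

- **Martin-Löf (ML):** every lower semicomputable test supermartingale is bounded on $\omega$.
- **Weak Martin-Löf (wML):** the same, for test supermartingales that are running products of lower semicomputable non-negative multipliers.
- **Computable (C):** the same, for computable test supermartingales.
- **Schnorr (S):** no computable test supermartingale $T$ satisfies $\limsup_n[T(\omega_{1:n})-\tau(n)]\ge0$ for a computable, non-decreasing and unbounded $\tau\ge0$.
- **Church (CH):** whenever a computable set of situations contains $\omega_{1:k}$ for infinitely many $k$, the running average over these $k$ of $\omega_{k+1}-\underline\varphi(\omega_{1:k})$ has non-negative limit inferior, and that of $\omega_{k+1}-\overline\varphi(\omega_{1:k})$ has non-positive limit superior.
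- **Weak Church (wCH):** the same, for sets whose membership depends only on length.

All six notions are preserved when forecasts are widened. A path is *almost* R-random for $I$ if it is R-random for $[\min I-\epsilon,\max I+\epsilon]\cap[0,1]$ for every $\epsilon>0$.

Let $I_{\mathrm R}(\omega)$ be the intersection of all interval forecasts that $\omega$ is R-random for. These intervals are non-empty, and by [13, Corollary 1],
$$I_{\rm wCH}(\omega)\subseteq I_{\rm CH}(\omega),\,I_{\rm S}(\omega)\subseteq I_{\rm C}(\omega)\subseteq I_{\rm wML}(\omega)\subseteq I_{\rm ML}(\omega).\tag{1}$$
In particular, all six equal $\{r\}$ if $\omega$ is almost ML-random for a probability $r$. For interval forecasts and for computable forecasting systems, ML-randomness implies the other five notions [13, Proposition 1 and Equation (1)].

The *limiting range* of a precise system $\varphi$ along $\omega$ is
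$$I_\varphi(\omega):=\Big[\liminf_{n\to\infty}\varphi(\omega_{1:n}),\ \limsup_{n\to\infty}\varphi(\omega_{1:n})\Big].$$
The following is the result whose scope we want to determine.

**Theorem 1 ([13, Theorems 1 and 2]).** *Let $\omega$ be R-random for a computable precise forecasting system $\varphi$. If $\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm{CH}\}$, then $I_{\mathrm R}(\omega)=I_\varphi(\omega)$. If $\varphi$ is temporal, this also holds for $\mathrm R\in\{\mathrm S,\mathrm{wCH}\}$.*

## 3 Forecasting with an oracle

An *oracle* is a set $A\subseteq\mathbb N$ that algorithms may consult. Giving the tests access to $A$ turns the notion R into a notion $\mathrm R^A$, with corresponding intervals $I^A_{\mathrm R}(\omega)\supseteq I_{\mathrm R}(\omega)$.

**Definition 1.** An *$A$-pair* $(\varphi,\omega)$ consists of an $A$-computable precise forecasting system $\varphi$ and a path $\omega$ that is $\mathrm{ML}^A$-random for $\varphi$. The pair is *temporal* if $\varphi$ is. It *spans* $[p,q]$ if $\varphi$ takes all its values in $[p,q]$ and $I_\varphi(\omega)=[p,q]$.

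The forecasts in an $A$-pair thus withstand tests that know everything the forecaster knows. In particular, $\omega$ is random for $\varphi$ in all six senses of Section 2. Our counterexamples therefore also apply when the tests are denied the oracle.

The proofs in [13] remain valid when every algorithm has access to $A$. For every $A$-pair, this gives
$$I_{\mathrm R}(\omega)\subseteq I^A_{\mathrm R}(\omega)=I_\varphi(\omega)\quad\text{for }\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm{CH}\}.\tag{2}$$
The question is whether the inclusion is an equality, that is, whether an observer without the oracle can see the range of the forecasts.

The answers involve four standard classes of oracles [4]. Let $K$ denote prefix-free Kolmogorov complexity.

- $A$ is *K-trivial* if its first $n$ bits have complexity at most $K(n)+O(1)$.
- $A$ has *hyperimmune degree* if it computes a function that exceeds each computable function infinitely often.
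- $A$ is *high* if it computes a function that eventually exceeds each computable function.
- $A$ is *DNC* if it computes a diagonally non-computable function: a function $f$ such that, for all $n$, $f(n)$ is not the output of the $n$-th program on input $n$.

## 4 Which oracles can hide their forecasts?

From now on, $p$, $r$ and $q$ are arbitrary rational numbers with $0\le p<r<q\le1$. We give two constructions. The first hides the forecasts in a path that is Martin-Löf random for $r$.

**Proposition 1.** *If $A$ is not K-trivial, then there is an $A$-pair $(\varphi,\omega)$ that spans $[p,q]$ and for which $\omega$ is ML-random for $r$.*

The second uses the extra room that almost randomness provides.

**Proposition 2.** *If $A$ has hyperimmune degree, then there is an $A$-pair $(\varphi,\omega)$ that spans $[p,q]$ and for which $\omega$ is almost ML-random for $r$.*

Both constructions divide the positions into blocks that can be switched on or off. In a block that is off, every outcome has probability $r$. The system $\varphi$ is the Bayesian forecast for a prior on the switches. We design this prior so that we can choose the next active block with much freedom while the sequence of switches remains random for it.

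In Proposition 1, an active block carries enough evidence to convince someone who knows $A$, but too little to convince anyone else. In Proposition 2, an active block announces itself through a bias that tends to zero, and then contains one outcome with probability $p$ or $q$. The oracle places this outcome after the betting strategies have committed nearly all of their capital.

Every non-computable oracle is covered by at least one of the two propositions. This leads to our main result.

**Theorem 2.** *There is an $A$-pair $(\varphi,\omega)$ that spans $[p,q]$ and for which $\omega$ is almost ML-random for $r$ if and only if $A$ is not computable. For such a pair, $I_{\mathrm R}(\omega)=\{r\}$ for all six notions R.*

The choice $[p,q]=[0,1]$ makes the gap in (2) as large as it can be. The choice $0<p<q<1$ shows that extreme forecasts are not needed.

**Corollary 1.** *For any $\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm{CH}\}$ and any oracle $A$, the following are equivalent:*

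1. *$I_{\mathrm R}(\omega)=I_\varphi(\omega)$ for every $A$-pair $(\varphi,\omega)$;*
2. *$I_{\mathrm R}(\omega)=I^A_{\mathrm R}(\omega)$ for every path $\omega$;*
3. *$A$ is computable.*

So the first part of Theorem 1 extends to no non-computable Turing degree, for any of the four notions it covers.

Several ingredients have precedents. The division into non-K-trivial and hyperimmune oracles follows Nies's proof that only computable oracles are low for computable randomness [11], which builds on [2]. Our prior adapts the 'hungry sets' of Hirschfeldt, Nies and Stephan [7]. Kjos-Hanssen, Miller and Solomon [10] related lowness to independent events with summable probabilities. Greenberg, Miller, Monin and Turetsky [6] showed that a non-K-trivial oracle can read arbitrary information from a suitable random sequence. The additional difficulty here is that the path must stay random *relative to the oracle*, for a precise system that issues a forecast at every step.

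## 5 What difference does 'almost' make?

Removing one word from Theorem 2 changes the class of oracles.

**Theorem 3.** *There is an $A$-pair $(\varphi,\omega)$ that spans $[p,q]$ and for which $\omega$ is ML-random for $r$ if and only if $A$ is not K-trivial.*

A non-computable K-trivial oracle therefore finds no flaw in any path that is ML-random for $1/2$. Yet there is a path that is almost ML-random for $1/2$ and for which the same oracle rejects every interval except $[0,1]$, using nothing more than relative frequencies.

This contrast separates precise from imprecise forecasts. Recall that an oracle is *low* for a randomness notion if giving it to the tests leaves the random paths unchanged.

**Corollary 2.** *Let $\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm{CH}\}$.*

1. *Let $I\neq[0,1]$ be an interval forecast of positive length. Every path that is ML-random for $I$ is $\mathrm R^A$-random for $I$ if and only if $A$ is computable.*
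2. *Let $r\in(0,1)$ be rational. Every path that is ML-random for $r$ is $\mathrm R^A$-random for $r$ if and only if $A$ is K-trivial.*

For $r=1/2$ and $\mathrm R\in\{\mathrm{ML},\mathrm C\}$, the second statement is due to Nies [11]. The case $\mathrm R=\mathrm{CH}$ strengthens his result, since the oracle now only selects outcomes and does not bet. The first statement shows that non-computable low oracles disappear as soon as a probability is widened into an interval, however short.

In related recent work, Kjos-Hanssen [8] shows that for every oracle of hyperimmune degree, some Kolmogorov–Loveland random sequence is not Schnorr random relative to it. That result concerns computable non-monotonic strategies at fair odds. Proposition 2 concerns all lower semicomputable strategies at slightly unfavourable odds.

## 6 What changes for temporal forecasting systems?

The systems of Section 4 learn from the path which blocks are active. A temporal system cannot do that, and the second part of Theorem 1 does have room for improvement.

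**Theorem 4.** *Consider any oracle $A$.*

1. *$I_{\rm ML}(\omega)=I_\varphi(\omega)$ for all temporal $A$-pairs if and only if $A$ is not DNC.*
2. *For each $\mathrm R\in\{\mathrm C,\mathrm S,\mathrm{CH},\mathrm{wCH}\}$: $I_{\mathrm R}(\omega)=I_\varphi(\omega)$ for all temporal $A$-pairs if and only if $A$ is neither high nor DNC.*
3. *The six intervals $I_{\mathrm R}(\omega)$ coincide for all temporal $A$-pairs if and only if $A$ is neither high nor DNC.*

For example, every computably enumerable set that is not high meets all three conditions. As in [13], forecasts may equal $0$ or $1$. Our counterexamples for high oracles, and for the third statement, use these values.

The same two classes of oracles appear in Greenberg and Miller's work on lowness for Kurtz randomness [5], and our counterexample for the first statement adapts their use of DNC functions. The positive part of the second statement rests on an order-preserving variant of a sampling theorem of Astor [1, Theorem 2.4].

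## 7 Conclusions and future work

The table lists the oracles $A$ for which $I_{\mathrm R}(\omega)=I_\varphi(\omega)$ always holds.

| R | all $A$-pairs | temporal $A$-pairs |
|---|---|---|
| ML | computable | not DNC |
| wML | computable | see below |
| C, CH | computable | neither high nor DNC |
| S, wCH | outside the scope of Theorem 1 | neither high nor DNC |

For weak Martin-Löf randomness and temporal pairs, (1), (2) and Theorem 4 show that being neither high nor DNC is sufficient, and that not being DNC is necessary. We have not determined the exact class.

A second question remains for non-temporal pairs. In Theorem 2, the intervals differ from $I_\varphi(\omega)$ but agree with each other. We do not know for which oracles the intervals for ML, wML, C and CH agree with each other on all $A$-pairs.

## Appendix A

We abbreviate 'computably enumerable' to 'c.e.'. Notions of effectiveness involve no oracle unless $A$ is mentioned. For a measure $\mu$, we write $\mu(s)$ for the measure of the cylinder $[s]$ of paths that extend $s$. A *semimeasure* is a map $N\colon\mathbb S\to[0,1]$ with $N(s0)+N(s1)\le N(s)$ for all $s$.

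We use the following known facts. Those without a separate citation can be found in [4].

**A1** (coding theorem). If $t\mapsto(x_t,k_t)\in\mathbb N^2$ is computable, $W$ is c.e. and $\sum_{t\in W}2^{-k_t}<\infty$, then there is a $d$ such that $K(x_t)\le k_t+d$ for all $t\in W$.

**A2.** For rational $r\in(0,1)$, a path is $\mathrm{ML}^A$-random for $r$ if and only if $K^A(\omega_{1:n})\ge-\log_2P_r(\omega_{1:n})-O(1)$. Moreover, there is a c.e. union of cylinders $B$ with $P_r(B)<1/2$ that contains every path that is not ML-random for $r$. We fix such a set $B$.

**A3.** There is an $A$-lower semicomputable semimeasure $\mathbf M$ that dominates every other one up to a constant factor. We fix $\mathbf M$, together with $A$-computable rational approximations $\mathbf M_t$ that increase to it.

**A4.** $A$ is K-trivial if and only if $K(x)\le K^A(x)+O(1)$ [11]. K-trivial sets are $\Delta^0_2$ (Chaitin), and non-computable $\Delta^0_2$ sets have hyperimmune degree (Miller and Martin).

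**A5.** If $A$ is DNC, it computes a function $f$ with $K(f(n))\ge n$ for all $n$ [9, Theorem 2.7]. If $A$ is not DNC, every $A$-computable function agrees infinitely often with some partial computable function, since otherwise a finite modification of it would be diagonally non-computable.

**A6.** If $A$ is neither high nor DNC, every $A$-computable function agrees infinitely often with some total computable function [9, Theorem 5.1].

**A7.** Every high oracle computes a path that is C-random for $1/2$ [12].

## Appendix B

We use two tools from probability theory. The first is Ville's inequality: a non-negative supermartingale with initial value $1$ ever exceeds $x>0$ with probability at most $1/x$.

The second is a form of Bessel's inequality. Let $L_1,L_2,\dots$ be independent random variables with mean $1$ and $0\le L_j\le b_j$, and let $g$ be a random variable with $0\le g\le b$. The variables $L_j-1$ are orthogonal and $E[(L_j-1)^2]\le b_j$, so
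$$\sum_j\frac{(E[L_jg]-E[g])^2}{b_j}\le b^2.\tag{3}$$

We put $\kappa:=\max\{1/r,1/(1-r)\}$. For $v\in[0,1]$, the likelihood ratio of $v$ against $r$ is given by $D_v(1):=v/r$ and $D_v(0):=(1-v)/(1-r)$. It lies in $[0,\kappa]$ and has mean $1$ under $r$.

### Proofs and additional material for Section 4

We begin with the prior on the switches. A *node* is a string that is empty or ends in a one. For a node $u$ and $t>|u|$, let $u[t]:=u0^{t-|u|-1}1$. This node has length $t$, and expresses that block $t$ is the next one to be switched on.

**Lemma 1.** *Let $(H_e)_{e\in\mathbb N}$ be uniformly $A$-computable subsets of $\mathbb N$, and let $(a_e)_{e\in\mathbb N}$ be an $A$-computable sequence of positive rationals with $\sum_ea_e\le1$. Then there are a probability measure $\pi$ on $\Omega$, with rational cylinder probabilities that $A$ computes exactly, and a set of nodes, called live, with the following properties.*

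*(a) The node $\square$ is live. Every live node $u$ satisfies $\pi(u)>0$ and $\mathbf M(u)\le2\pi(u)$.*

*(b) For every live node $u$ there is a $\theta_u>0$ such that, whenever $H_e$ is infinite, there is a $t\in H_e$ with $t>|u|$ for which $u[t]$ is live and $\pi(u[t])=\theta_ua_e$.*

*Proof.* Let $c_k:=2-2^{-k}$ and $\pi(\square):=1$. Suppose that $\pi(u)$ has been defined for a node $u$ with $k$ ones, and put
$$\theta_u:=(1-c_k/c_{k+1})\,\pi(u).$$
We treat $t=|u|+1,|u|+2,\dots$ in turn, and assign some of these numbers to indices $e$. The assignments are made separately for each $u$.

Call $e$ *hungry* at $t$ if every $t'<t$ that was assigned to $e$ satisfies $\mathbf M_t(u[t'])>c_{k+1}\pi(u[t'])$. Look for the least hungry $e\le t$ with $t\in H_e$. If there is one, and if
$$\theta_ua_e+\sum_{|u|<t'<t}\pi(u[t'])\le\pi(u),\tag{4}$$
then assign $t$ to $e$ and put $\pi(u[t]):=\theta_ua_e$. Otherwise, put $\pi(u[t]):=0$. In both cases, put
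$$\pi(u0^{t-|u|}):=\pi(u)-\sum_{|u|<t'\le t}\pi(u[t']).$$
This defines a probability measure that $A$ computes exactly.

Call a node $u$ with $k$ ones *live* if $\pi(u)>0$ and $\mathbf M(u)\le c_k\pi(u)$. Then (a) holds.

For (b), fix a live node $u$ with $k$ ones. Call an assigned number $t$ *spoiled* if $\mathbf M(u[t])>c_{k+1}\pi(u[t])$. The nodes $u[t]$ are pairwise incomparable extensions of $u$, so
$$\sum_{t\text{ spoiled}}\pi(u[t])\le\frac{\mathbf M(u)}{c_{k+1}}\le\pi(u)-\theta_u.$$
An index that receives an unspoiled number is never hungry again. Hence each index has at most one unspoiled number, and a hungry index has none so far. Since $\sum_ea_e\le1$, it follows that the check (4) never fails.

Each index $e$ receives only finitely many numbers, because each of them uses up the same positive mass $\theta_ua_e$. Suppose that $H_e$ is infinite and that all numbers assigned to $e$ are spoiled. Then $e$ is hungry at all large $t$. Every large $t\in H_e$ is therefore assigned to one of $1,\dots,e$, which is impossible. So $e$ receives an unspoiled number $t$, and $u[t]$ is as required. ∎

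Next, we turn the prior into a forecasting system. A *block design* consists of two things:

- a computable sequence $0=n_0<n_1<\dots$, which divides the positions into blocks $J_t:=\{n_{t-1}+1,\dots,n_t\}$;
- a precise system $\psi$ with rational values in $[p,q]$, computed exactly by $A$, whose forecast for a position depends only on that position and on the earlier outcomes in the same block.

For $z\in\Omega$, let $\nu_z$ be the measure that follows $\psi$ in the blocks $J_t$ with $z_t=1$, and uses probability $r$ in the other blocks. The blocks are independent under $\nu_z$, and $\nu_z(s)$ depends only on $z_{1:t}$ if $|s|\le n_t$. For a node $u$, we write $\nu_u$ for $\nu_{u000\dots}$.

Given $\pi$ as in Lemma 1, define
$$\mu(s):=\int\nu_y(s)\,\mathrm d\pi(y)\quad\text{and}\quad\varphi(s):=\frac{\mu(s1)}{\mu(s)},\tag{5}$$
with $\varphi(s):=r$ if $\mu(s)=0$. The integral is a finite sum, so $\varphi$ is $A$-computable. Each $\varphi(s)$ is a convex combination of $r$ and $\psi(s)$, and therefore lies in $[p,q]$. Also, $P_\varphi=\mu$.

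The next lemma is a version of the principle of conservation of randomness.

**Lemma 2.** *If infinitely many prefixes of $z$ are live, then $(\varphi,\omega)$ is an $A$-pair for $\nu_z$-almost every $\omega$.*

*Proof.* There are countably many $A$-lower semicomputable test supermartingales $T$ for $\varphi$, so it suffices to show that each one is $\nu_z$-almost surely bounded.

Let $F(\omega):=\frac12\sup_n\sqrt{T(\omega_{1:n})}$. Ville's inequality gives
$$\int F\,\mathrm d\mu\le\frac12\int_0^\infty\min\{1,x^{-2}\}\,\mathrm dx=1.$$
Write $F$ as the increasing limit of uniformly $A$-computable non-negative rational functions $F_m$ of $\omega_{1:m}$. Then $f_m(y):=\int F_m\,\mathrm d\nu_y$ depends only on $y_{1:m}$, and it increases to $f(y):=\int F\,\mathrm d\nu_y$. Consequently, $N(u):=\int_{[u]}f\,\mathrm d\pi$ is an $A$-lower semicomputable semimeasure, and $N\le c\mathbf M$ for some $c$ by A3.

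For any $m$, take a live prefix $u$ of $z$ with $|u|\ge m$. Then
$$f_m(z)\pi(u)\le N(u)\le c\mathbf M(u)\le2c\pi(u).$$
Hence $f(z)\le2c$, and $F$ is $\nu_z$-almost surely finite. ∎

**Proof of Proposition 1.**

*The block design.* Give each $t$ a label $(x_t,k_t,v_t)\in\mathbb N\times\mathbb N\times\{p,q\}$, computably and in such a way that every label occurs infinitely often.

Within block $t$, the *running ratio* is the product of $D_{v_t}$ over the outcomes seen so far in that block. The block is *completed* as soon as this ratio is at least $2^{k_t}$. Let $\psi$ forecast $v_t$ until the block is completed, and $r$ for the rest of the block.

For independent outcomes with probability $v_t\ne r$, the running ratio tends to infinity almost surely. We can therefore compute a length for $J_t$ such that the block, when switched on, is completed with probability at least $1/2$. This design does not use the oracle.

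Let $L_t$ be the running ratio at completion, or at the end of the block if it is not completed. Then $0\le L_t\le\kappa2^{k_t}$. For a node $u$ and $t>|u|$, the measure $\nu_{u[t]}$ has density $L_t$ with respect to $\nu_u$. Under $\nu_u$, these $L_t$ are independent with mean $1$. So (3), applied to the indicator of the set $B$ from A2, gives
$$\sum_{t>|u|}2^{-k_t}\big(\nu_{u[t]}(B)-\nu_u(B)\big)^2\le\kappa.\tag{6}$$

*The prior.* Let $U^A$ be the universal prefix-free machine that defines $K^A$. Using $A$, list without repetition all triples $(\sigma,j,v)$ with $\sigma\in\operatorname{dom}U^A$, $j\in\mathbb N$ and $v\in\{p,q\}$. For the $e$-th triple, put
$$a_e:=2^{-|\sigma|-j-1}\quad\text{and}\quad H_e:=\{t:(x_t,k_t,v_t)=(U^A(\sigma),|\sigma|+2j,v)\}.$$
Every $H_e$ is infinite, and $\sum_ea_e\le1$ by Kraft's inequality. Lemma 1 and (5) now provide $\pi$, $\mu$ and $\varphi$.

*The switches.* Starting from $u_0:=\square$, for which $\nu_{u_0}(B)<1/2$, we choose live nodes $u_i=u_{i-1}[t_i]$ such that
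$$\nu_{u_i}(B)<\tfrac12\quad\text{and}\quad\pi(u_i)\,2^{k_{t_i}}\ge i,\tag{7}$$
with $v_{t_i}=p$ for odd $i$ and $v_{t_i}=q$ for even $i$. These choices need not be effective.

Let $u:=u_{i-1}$, let $v$ be the value required at step $i$, and fix a rational $\beta$ with $\nu_u(B)<\beta<1/2$. The set
$$W:=\{t>|u|:\nu_{u[t]}(B)>\beta\}$$
is c.e. without the oracle, and $\sum_{t\in W}2^{-k_t}<\infty$ by (6). By A1, there is a $d$ such that $K(x_t)\le k_t+d$ for all $t\in W$.

Choose $j$ with $\theta_u2^{j-1}\ge i$. Since $A$ is not K-trivial, A4 yields a $\sigma$ with
$$K(U^A(\sigma))>|\sigma|+2j+d.$$
For the index $e$ of $(\sigma,j,v)$, the set $H_e$ is then disjoint from $W$. Let $t_i\in H_e$ be as in Lemma 1(b). Then $\nu_{u_i}(B)\le\beta$ and $\pi(u_i)2^{k_{t_i}}=\theta_u2^{j-1}$, so (7) holds.

*The path.* Let $z$ be the limit of the $u_i$. Any finite union of cylinders has the same measure under $\nu_z$ as under $\nu_{u_i}$ for large $i$. Hence $\nu_z(B)\le1/2$.

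Each of the following holds $\nu_z$-almost surely.

- The pair $(\varphi,\omega)$ is an $A$-pair, by Lemma 2.
- All $\nu_z(\omega_{1:n})$ are positive, and the ratios $\mu(\omega_{1:n})/\nu_z(\omega_{1:n})$ have a finite upper bound $b$, by Ville's inequality.
- Block $t_i$ is completed for infinitely many odd and infinitely many even $i$, by the second Borel–Cantelli lemma.

Fix a path $\omega\notin B$ with these three properties. It is ML-random for $r$, so it only remains to determine $I_\varphi(\omega)$.

Consider a completed block $t=t_i$. Let $s:=\omega_{1:n_{t-1}}$, and let $s'$ be the prefix of $\omega$ that ends just before the completing outcome. The running ratio $L$ in $s'$ is at least $2^{k_t}/\kappa$. With $w_x:=\int_{\{y:\,y_t=x\}}\nu_y(s)\,\mathrm d\pi(y)$ for $x\in\{0,1\}$, definition (5) gives
$$\varphi(s')=\frac{w_0r+w_1Lv_t}{w_0+w_1L}.$$
Here $w_0\le\mu(s)\le b\,\nu_z(s)$ and $w_1\ge\pi(u_i)\nu_z(s)$. So by (7),
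$$|\varphi(s')-v_t|\le\frac{w_0}{w_1L}\le\frac{b\kappa}{\pi(u_i)2^{k_t}}\le\frac{b\kappa}{i}.$$
Both $p$ and $q$ are therefore limit points of the forecasts along $\omega$, and the pair spans $[p,q]$. ∎

The second construction uses hyperimmunity only through the following lemma.

**Lemma 3.** *Let $A$ have hyperimmune degree. Then there are an $A$-computable map $t\mapsto(j_t,v_t)\in\{1,\dots,t\}\times\{p,q\}$ and uniformly $A$-computable sets $H_e$ with the following property. For every infinite c.e. set $W$ and every $(j,v)\in\mathbb N\times\{p,q\}$, some infinite $H_e$ is contained in $\{t\in W:(j_t,v_t)=(j,v)\}$.*

*Proof.* Let $g$ be an increasing $A$-computable function that exceeds each computable function infinitely often. Let $W_1,W_2,\dots$ be the c.e. sets, and let $V_a$ consist of the $t$ that enter $W_a$ within $g(t)$ steps. The sets $V_a$ are uniformly $A$-computable.

If $W_a$ is infinite, then so is $V_a$. Indeed, let $h(n)$ be the number of steps until some $t\ge n$ first enters $W_a$. The function $h$ is computable, and whenever $g(n)>h(n)$, this $t$ belongs to $V_a$.

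Computably list all quadruples $(a,j,v,m)\in\mathbb N\times\mathbb N\times\{p,q\}\times\mathbb N$. At time $t$, look among the first $t$ quadruples for the first unserved one with $t\in V_a$ and $j\le t$. Serve it by putting $(j_t,v_t):=(j,v)$. If there is none, put $(j_t,v_t):=(1,p)$.

No quadruple is served twice, so every quadruple for which $V_a$ is infinite is eventually served. Since $m$ is arbitrary, $\{t\in V_a:(j_t,v_t)=(j,v)\}$ is then infinite. Let the $H_e$ enumerate these sets, for all $(a,j,v)$. ∎

**Proof of Proposition 2.**

*The block design and the prior.* Take $(j_t,v_t)$ and $H_e$ from Lemma 3. Block $t$ consists of a *signal* of $t^3$ positions, followed by a *window* of $t$ positions. Let $\psi$ forecast $r+(q-r)/t$ throughout the signal, $v_t$ at the $j_t$-th position of the window, and $r$ in the rest of the window. Lemma 1, with $a_e:=2^{-e}$, and (5) provide $\pi$ and $\varphi$.

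*The opponents.* List, not necessarily effectively, all pairs $(\epsilon_l,T_l)$ where $\epsilon_l>0$ is rational, $[r-\epsilon_l,r+\epsilon_l]\subseteq[0,1]$, and $T_l$ is a lower semicomputable test supermartingale for this interval. For rational $\delta>0$, put
$$T_l^\delta(s):=\begin{cases}1&\text{if }\delta T_l(s')>1\text{ for some prefix }s'\text{ of }s\text{, possibly }s\text{ itself},\\ \delta T_l(s)&\text{otherwise.}\end{cases}$$
This process takes values in $[0,1]$. It is lower semicomputable, being the maximum of $\min\{\delta T_l,1\}$ and the indicator of a c.e. set. It is also a supermartingale for the same interval: in the first case both successors of $s$ have value $1$, and in the second case $T_l^\delta(sx)\le\delta T_l(sx)$ for both outcomes $x$.

*The switches.* Starting from $u_0:=\square$ and $G_0:=0$, we choose live nodes $u_i=u_{i-1}[t_i]$ and rationals $\delta_i>0$ such that $G_i:=\sum_{l\le i}T_l^{\delta_l}$ satisfies
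$$E_{\nu_{u_i}}\big[G_i(\omega_{1:n_{|u_i|}})\big]<\tfrac12,\tag{8}$$
again with $v_{t_i}=p$ for odd $i$ and $v_{t_i}=q$ for even $i$.

Let $u:=u_{i-1}$, and let $v$ be the value required at step $i$. There are finitely many situations of length at most $n_{|u|}$, so we can choose $\delta_i$ small enough to have
$$\gamma:=E_{\nu_u}\big[G_i(\omega_{1:n_{|u|}})\big]<\tfrac12.$$
The process $G:=G_i$ is lower semicomputable, takes values in $[0,i]$, and is a supermartingale for $[r-\epsilon,r+\epsilon]$, where $\epsilon:=\min_{l\le i}\epsilon_l$. Fix a rational $\eta>0$ and an integer $m$ with
$$\gamma+(1+\kappa)\eta<\tfrac12\quad\text{and}\quad m\eta^2>\kappa i^2.$$

For $t>|u|$, let $\rho_t$ be the distribution on $\{0,1\}^{n_t}$ obtained from $\nu_u$ by switching on only the signal of block $t$, so that its window keeps probability $r$. Since $\nu_u$ departs from $r$ at only finitely many positions, $\rho_t$ is computable uniformly in $t$ *without the oracle*.

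Let $\gamma_t:=E_{\rho_t}[G]$. For large $t$, all forecasts of $\rho_t$ after position $n_{|u|}$ lie in $[r-\epsilon,r+\epsilon]$, and then $\gamma_t\le\gamma$. Choose a rational $\beta$ with
$$\beta<\limsup_t\gamma_t<\beta+\eta.$$
Then choose $t^*>\max\{m,|u|\}$ such that $\gamma_t\le\gamma$ and $\gamma_t<\beta+\eta$ for all $t\ge t^*$.

The set $W:=\{t\ge t^*:\gamma_t>\beta\}$ is infinite and c.e. When $t$ enters $W$, the approximation of $G$ from below effectively provides a rational function $g_t$ on $\{0,1\}^{n_t}$ with $0\le g_t\le G$ and $E_{\rho_t}[g_t]>\beta$. It satisfies
$$E_{\rho_t}[G-g_t]<\eta.\tag{9}$$
In this sense, the opponents have by then committed all but $\eta$ of their capital.

For $j\le m$, let $L_{t,j}$ be the value of $D_v$ at the $j$-th outcome in the window of block $t$. Under $\rho_t$, these variables are independent, have mean $1$, and lie in $[0,\kappa]$. By (3) and the choice of $m$, every $t\in W$ has some $j\le m$ with
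$$E_{\rho_t}[L_{t,j}\,g_t]\le E_{\rho_t}[g_t]+\eta.\tag{10}$$
Fix one $j$ that satisfies (10) for infinitely many $t\in W$. These $t$ form an infinite c.e. set $W'$, because (10) compares rational numbers that can be computed once $t$ has entered $W$.

By Lemma 3 and Lemma 1(b), there is a $t\in W'$ for which $u[t]$ is live and $(j_t,v_t)=(j,v)$. On $\{0,1\}^{n_t}$, the measure $\nu_{u[t]}$ has density $L_{t,j}$ with respect to $\rho_t$. By (9) and (10),
$$E_{\nu_{u[t]}}\big[G(\omega_{1:n_t})\big]\le E_{\rho_t}[L_{t,j}\,g_t]+\kappa E_{\rho_t}[G-g_t]\le\gamma+(1+\kappa)\eta<\tfrac12.$$
So $t_i:=t$ satisfies (8).

*Almost randomness.* Let $z$ be the limit of the $u_i$. Consider the event that $\delta_lT_l(\omega_{1:n})>1$ for some $l\le i$ and some $n\le n_{t_i}$. On this event $G_i(\omega_{1:n_{t_i}})\ge1$, so by (8) its $\nu_z$-probability is less than $1/2$. These events increase with $i$. With $\nu_z$-probability at least $1/2$, every $T_l$ is therefore bounded on $\omega$, and then $\omega$ is almost ML-random for $r$.

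*The limiting range.* Say that block $t$ *looks active* if the frequency of ones in its signal exceeds $r+(q-r)/(2t)$. By Hoeffding's inequality, the $\nu_z$-probability that this verdict disagrees with $z_t$ is at most $\exp(-t(q-r)^2/2)$. Almost surely, it is thus wrong only finitely often.

For $v\in\{p,q\}$, select the $j_t$-th window position of block $t$ whenever $v_t=v$ and the block looks active. This selection is $A$-computable from the preceding outcomes. Almost surely, it picks, up to finitely many exceptions, the designated positions of the blocks $t_i$ with $v_{t_i}=v$. The outcomes there are independent with probability $v$, so the selected relative frequency tends to $v$ almost surely.

By Lemma 2, we can fix a path $\omega$ that has both of these limiting frequencies, is almost ML-random for $r$, and forms an $A$-pair with $\varphi$. This path is $\mathrm{CH}^A$-random for $\varphi$. The averages of the forecasts along the two selections therefore also tend to $p$ and $q$. Since $\varphi$ takes its values in $[p,q]$, we conclude that $I_\varphi(\omega)=[p,q]$. ∎

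**Proof of Theorem 2.** By A4, a non-computable oracle is not K-trivial or has hyperimmune degree. Proposition 1 or Proposition 2 then provides the pair. For any such pair, all six intervals equal $\{r\}$ by (1). For computable $A$, this would contradict Theorem 1. ∎

**Proof of Corollary 1.** Statement 3 clearly implies statement 2, which implies statement 1 by (2). By Theorem 2, statement 1 fails for every non-computable $A$. ∎

### Proofs for Section 5

**Proof of Theorem 3.** One direction is Proposition 1. If $A$ is K-trivial, then by A2 and A4, every path that is ML-random for $r$ is $\mathrm{ML}^A$-random for $r$. For an $A$-pair with such a path, (2) gives $I_\varphi(\omega)=I^A_{\rm ML}(\omega)=\{r\}$. ∎

**Proof of Corollary 2.** The 'if' parts hold because ML-randomness for an interval implies R-randomness, also relative to $A$. For the second statement, we combine this with the observation in the preceding proof.

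For the 'only if' part of the first statement, let $A$ be non-computable. Apply Theorem 2 with $[p,q]=[0,1]$ and a rational $r$ strictly between $\min I$ and $\max I$. The resulting path is ML-random for $I$. By (2), $I^A_{\mathrm R}(\omega)=[0,1]$, so the path is not $\mathrm R^A$-random for $I$. For the second statement, use Proposition 1 in the same way. ∎

### Proofs and additional material for Section 6

For a temporal precise system, $\varphi_n$ denotes the forecast for position $n$.

**Lemma 4.** *Let $A$ be neither high nor DNC, and let $Y$ be an infinite $A$-computable set. Then there is an infinite computable set $H$ such that*
$$\limsup_{n\to\infty}\frac{|H\cap Y\cap[1,n]|}{|H\cap[1,n]|}=1.$$

*Proof.* Let $F(m)$ consist of the first $m^2$ elements of $Y$ that are at least $m$. By A6, there is a computable $h$ with $h(m)>\max F(m)$ for infinitely many $m$. We may assume that $h$ is increasing and that $h(m)>m$.

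Put $m_1:=1$ and $m_{j+1}:=h(m_j)$. If $m_j\le m<m_{j+1}$ and $h(m)>\max F(m)$, then $F(m_j)\subseteq[m_j,m_{j+2})$. By keeping only the even or only the odd terms, we obtain a computable sequence $l_1<l_2<\dots$ such that $F(l_j)\subseteq[l_j,l_{j+1})$ for infinitely many $j$. Call these $j$ *rich*.

Let $f(n)$ be the list of pairs $(j,F(l_j))$ for the first $n$ rich numbers $j\ge n$. By A6, some computable $f'$ agrees with $f$ infinitely often. After replacing ill-formed values, we may assume that $f'(n)$ is always a list of $n$ pairs $(j,F)$, with distinct $j\ge n$ and $F\subseteq[l_j,l_{j+1})$.

At step $n=1,2,\dots$, take the first pair $(j,F)$ in $f'(n)$ whose $j$ has not been used before, and add $F$ to $H$. The set $H$ is computable, since $H\cap[l_j,l_{j+1})$ cannot change after step $j$. For infinitely many $j$, this part of $H$ equals $F(l_j)$. The proportion at $n=l_{j+1}-1$ is then at least $l_j^2/(l_j^2+l_j)$, which tends to $1$. ∎

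**Proposition 3.** *Let $(\varphi,\omega)$ be a temporal $A$-pair. If $A$ is not DNC, then $I_{\rm ML}(\omega)=I_\varphi(\omega)$. If $A$ is also not high, then all six intervals equal $I_\varphi(\omega)$.*

*Proof.* By (1) and (2), it suffices to show that every interval $I$ for which $\omega$ is ML-random, respectively wCH-random, includes $I_\varphi(\omega)$. By the symmetry between zeros and ones, we need only show that $\max I\ge b:=\limsup_n\varphi_n$, and we may assume that $b>0$.

Fix any rationals $0<a<c<b$. The set $\{n:\varphi_n>c\}$ is infinite and $A$-c.e., so it has an infinite $A$-computable subset $Y$.

Suppose that $A$ is not DNC. Put $D(1):=c/a$ and $D(0):=(1-c)/(1-a)$. For a finite set $F$ of positions,
$$T_F(s):=\prod_{n\in F,\ n\le|s|}D(s_n)$$
is a test supermartingale for $[0,a]$. Let $f(k)$ be the set of the first $k$ elements of $Y$. By A5, some partial computable $f'$, whose values we read as finite sets, agrees with $f$ infinitely often. The process
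$$T:=\sum_{k\in\operatorname{dom}f'}\frac{T_{f'(k)}}{k(k+1)}$$
is a non-negative lower semicomputable supermartingale for $[0,a]$, with $T(s)\le(c/a)^{|s|}$. Raising its initial value to $1$ makes it a test supermartingale.

Since $\omega$ is $\mathrm{CH}^A$-random for $\varphi$, the relative frequency of ones along $Y$ has limit inferior at least $c$. Hence
$$\liminf_{k\to\infty}\frac1k\sum_{n\in f(k)}\ln D(\omega_n)\ge c\ln\frac ca+(1-c)\ln\frac{1-c}{1-a}>0.$$
The terms with $f'(k)=f(k)$ therefore make $T$ unbounded on $\omega$. So $\max I>a$ whenever $\omega$ is ML-random for $I$. Letting $a$ and $c$ tend to $b$ proves the first claim.

Now suppose that $A$ is also not high, and take $H$ from Lemma 4. The running average of $\varphi_n$ along $H$ has limit superior at least $c$. Since $\omega$ is wCH-random for $\varphi$, so does the running average of $\omega_n$. Thus $\max I\ge c$ whenever $\omega$ is wCH-random for $I$. Letting $c$ tend to $b$ proves the second claim. ∎

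**Proposition 4.** *If $A$ is DNC, then there is a temporal $A$-pair $(\varphi,\omega)$ that spans $[p,q]$ and for which $\omega$ is ML-random for $r$.*

*Proof.* From an index of a finite c.e. set and a bound on its size, we can compute a bound on the complexity of its elements. By A5, $A$ can then compute a number outside that set.

We choose positions $0=m_0<m_1<m_2<\dots$. Let $\lambda_i$ be the product measure with probability $p$ at $m_l$ for odd $l\in\{1,\dots,i\}$, probability $q$ at $m_l$ for even $l\in\{1,\dots,i\}$, and probability $r$ elsewhere. We maintain
$$\lambda_i(B)\le\tfrac34-2^{-i-2},$$
which holds for $i=0$.

Call a candidate for $m_i$ *forbidden* if it is at most $m_{i-1}$ or if it would violate this inequality. The forbidden candidates form a c.e. set, with an index that is computable from $m_1,\dots,m_{i-1}$. A violation raises the measure of $B$ by more than $2^{-i-2}$. So by (3), at most $m_{i-1}+\kappa4^{i+2}$ candidates are forbidden, and $A$ can compute one that is not.

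The limiting temporal system $\varphi$ is $A$-computable and has limiting range $[p,q]$. Since $B$ is open, $P_\varphi(B)\le3/4$. By Ville's inequality, $P_\varphi$-almost every path is $\mathrm{ML}^A$-random for $\varphi$. Any such path outside $B$ will do. ∎

**Proof of Theorem 4.** Proposition 3 gives all the 'if' parts. For DNC oracles, Proposition 4 and (1) refute the equalities in statements 1 and 2.

For the remaining cases, note that any $A$-computable path $\omega$ forms a temporal $A$-pair with the system $\varphi_n:=\omega_n$, because no supermartingale for this system can increase along $\omega$.

Suppose that $A$ is high, and take $\omega$ from A7. Then $I_\varphi(\omega)=[0,1]$, whereas $I_{\mathrm R}(\omega)=\{1/2\}$ for $\mathrm R\in\{\mathrm C,\mathrm S,\mathrm{CH},\mathrm{wCH}\}$ by (1). This completes statement 2. If $A$ is moreover not DNC, then $I_{\rm ML}(\omega)=[0,1]$ by Proposition 3, so the six intervals do not coincide.

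It remains to refute coincidence when $A$ is DNC. By A5, $A$ computes positions $m_k$ with $m_1\ge2$, $m_{k+1}\ge m_k+3$ and $K(m_k)\ge k$. Let $\omega$ have its ones exactly at the positions $m_k$ and $m_k+1$.

Let $H$ be any infinite computable set. Its first $n$ elements, and the numbers that immediately precede them, have complexity $O(\log n)$. So only $O(\log n)$ of these $n$ positions carry a one. Hence $\omega$ is wCH-random for $0$, and $I_{\rm wCH}(\omega)=\{0\}$.

On the other hand, $\omega$ passes through infinitely many situations that end in $01$, and each of them is followed by a one. Hence $1\in I_{\rm CH}(\omega)$, and the six intervals do not coincide. ∎
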